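# Random Reshuffling under the Expected Residual Condition: A Sharp Threshold and the Price of More Monte Carlo Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

On finite sums of intractable expectations, SGD with doubly stochastic gradients converges under the expected residual (ER) condition when minibatches are independent. Guarantees for random reshuffling (RR) also assume regularity of every component. We determine when ER is enough for RR. Let $\lambda$ be the ratio of the subsampling ER constant to the strong convexity constant. For every number of minibatches per epoch, we find the exact critical value of $\lambda$. It equals $4$ for two minibatches and tends to $4/\pi^2$. Below it, RR keeps its fast dependence on the subsampling noise without convex or smooth components. Above it, RR can diverge in one dimension with arbitrarily small stepsizes. Nondegenerate Monte Carlo noise restores convergence if there is enough of it, and we locate the critical number $m$ of Monte Carlo samples up to a constant factor in $\log m$. In particular, on one problem and at one stepsize, RR can converge linearly with a single sample and diverge with many.

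## 1 Introduction

Variational inference, diffusion models and randomized smoothing lead to problems of the form

$$\operatorname*{minimize}_{x\in\mathbb R^d}\; F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_\eta f_i(x;\eta).$$

*Doubly SGD* estimates $\nabla F$ from a minibatch of $b$ components and $m$ samples of $\eta$.

Kim et al. (2024) proved that doubly SGD with independent minibatches converges under two variance conditions: ER, and bounded variance (BV) at the solution. The individual components need not be convex or have Lipschitz gradients. They also proved that reshuffling (*doubly SGD-RR*) reduces the cost of subsampling noise from $1/\epsilon$ to $1/\sqrt\epsilon$. That result assumes that every component is smooth and strongly convex.

Other analyses of RR dispense with convex components but keep a Lipschitz constant for each component gradient (Ahn et al., 2020; Li, 2026). We ask how far the reshuffling guarantee extends under the variance conditions alone.

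**Technical Contributions**

- **Theorems 1 and 2:** With $p=n/b$ minibatches per epoch, let
$$c_p=\frac1p\sum_{j=0}^{p-1}\sqrt{\frac{j}{p-j}}.$$
The $1/\sqrt\epsilon$ guarantee holds when $\lambda<c_p^{-2}$. When $\lambda>c_p^{-2}$, every ordering of the data can diverge.
- **Theorems 3 and 4:** For large $\lambda$ and nondegenerate Monte Carlo noise, the guarantee survives until
$$\log m\asymp\frac{n}{d\lambda\ell},\qquad \ell=\log\log\bigl(16+\min\{p,\lambda\}\bigr).$$
The upper and lower bounds match, including the iterated logarithm, whenever this expression exceeds a constant multiple of $\log n$.

**Practical Insights**

- **Do large minibatches make reshuffling safe?** They divide the ER constant of the estimator by at least $b$. Yet, short of using the full batch, they raise the critical $\lambda$ by a factor of less than $\pi^2$.
- **Can more Monte Carlo samples hurt?** In the worst case, yes. Monte Carlo noise erases information about which data have been used, and averaging weakens that protection.

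## 2 Preliminaries

**Notation.** Norms are Euclidean, and $c,C>0$ are absolute constants that may change between occurrences. For indexed quantities $v_i$, we write $v_B=|B|^{-1}\sum_{i\in B}v_i$. The minimizer of $F$ is $x_*$, and $\Delta(x)=F(x)-F(x_*)$. The initial distance to $x_*$ is $r_0$.

| Symbol | Description |
|---|---|
| $\mathcal L,\ \tau^2$ | ER and BV constants of subsampling |
| $\mathcal L_{\rm mc},\ \sigma^2$ | ER and BV constants of the Monte Carlo noise |
| $\lambda$ | $\mathcal L/\mu$ |
| $\widehat L$ | $L+\mathcal L+\mathcal L_{\rm mc}$ |

### 2.1 Doubly Stochastic Gradients with Reshuffling

Let $g_i(x)$ be an unbiased Monte Carlo estimator of $\nabla f_i(x)$. Estimators within a minibatch may share samples, and each iteration uses fresh samples. Assume $n=pb$ with $p\ge2$.

Each epoch of doubly SGD-RR draws a uniform ordered partition $\mathcal P=(B_0,\dots,B_{p-1})$ of $[n]$ into sets of size $b$ and performs

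$$x_{j+1}=x_j-\gamma\, g_{B_j}(x_j),\qquad j=0,\dots,p-1.$$

The set of unused indices at step $j$ is $R_j=B_j\cup\dots\cup B_{p-1}$. We write $x_T$ for the iterate after $T=Kp$ steps, that is, after $K$ epochs.

### 2.2 Technical Assumptions on Gradient Estimators

**Assumption 1.** Each $f_i$ is continuously differentiable, and $F$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2 (subsampling).** The residuals $\xi_i(x)=\nabla f_i(x)-\nabla f_i(x_*)-\nabla F(x)$ satisfy

$$\frac1n\sum_i\|\xi_i(x)\|^2\le2\mathcal L\,\Delta(x)\quad\text{for all }x,\qquad\text{and}\qquad\frac1n\sum_i\|\nabla f_i(x_*)\|^2\le\tau^2.$$

This is ER for one uniformly sampled component. Equivalently, a uniform minibatch satisfies ER with constant $\mathcal L(n-b)/(b(n-1))$.

**Assumption 3 (Monte Carlo).** For all $i$ and $x$, $\operatorname{tr}\mathbb V[g_i(x)-g_i(x_*)]\le2\mathcal L_{\rm mc}\Delta(x)$. For a uniform minibatch $B$, $\mathbb E\operatorname{tr}\mathbb V[g_B(x_*)\mid B]\le\sigma^2$.

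The first part is variant (B) of the ER assumption of Kim et al. (2024). Their Theorem 1 bounds $\sigma^2$ through the variances and correlations of the $g_i$.

### 2.3 Convergence Guarantees for Independent Minibatches

Under Assumptions 1–3, the results of Kim et al. (2024) show that independent minibatching with a fixed stepsize reaches $\mathbb E\|x_T-x_*\|^2\le\epsilon$ once

$$T\ge C\left(\frac{L+\mathcal L/b+\mathcal L_{\rm mc}}{\mu}+\frac{\sigma^2+\tau^2/b}{\mu^2\epsilon}\right)\log\frac{2r_0^2}{\epsilon}.$$

There is no restriction on $\lambda$. All our counterexamples have $\sigma=\tau=0$, so independent minibatching solves them at a linear rate.

## 3 Main Results

Full proofs are in Appendix A.

### 3.1 General Convergence Bound

Reshuffling is biased to the extent that the iterate predicts the next minibatch. Fix the starting point $x_0$ of an epoch and define

$$\rho_j(i)=p\,\mathbb P(i\in B_j\mid x_j),\qquad \chi_j^2=\mathbb E\,\frac1n\sum_i(\rho_j(i)-1)^2,\qquad \Lambda(x_0)=\frac1p\sum_{j=0}^{p-1}\chi_j.$$

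We call $\Lambda$ the *leakage*.

**Lemma 1.** *Let Assumptions 1–3 hold, $\delta\in(0,1]$, and $\gamma\le c\delta/(p\widehat L)$. If $\Lambda(x_0)\sqrt\lambda\le1-\delta$ for every $x_0$, then*

$$\mathbb E\|x_T-x_*\|^2\le e^{-\delta\gamma\mu T/2}r_0^2+C\left(\frac{\sigma^2}{\delta\mu}\,\gamma+\frac{Ln\tau^2}{\delta^2\mu b^2}\,\gamma^2\right).\tag{1}$$

### 3.2 The Sharp Threshold

An iterate that reveals $R_j$ completely has $\chi_j^2=j/(p-j)$, which explains the constant $c_p$. Pairing $j$ with $p-j$ gives $c_p\ge(p-1)/p\ge1/2$. Also, $c_p$ is a left Riemann sum of $\int_0^1\sqrt{u/(1-u)}\,du=\pi/2$, so $c_p<\pi/2$ and $c_p\to\pi/2$.

**Theorem 1.** *Let Assumptions 1–3 hold with $c_p\sqrt\lambda\le1-\delta$ for some $\delta\in(0,1]$. Then (1) holds for every $\gamma\le c\delta/(p\widehat L)$. Consequently, for some fixed stepsize, $\mathbb E\|x_T-x_*\|^2\le\epsilon$ whenever*

$$T\ge\frac C{\delta^2}\left(\frac{p\widehat L}{\mu}+\frac{\sigma^2}{\mu^2\epsilon}+\sqrt{\frac L\mu}\,\frac{\sqrt n}{b}\,\frac{\tau}{\mu\sqrt\epsilon}\right)\log\frac{2r_0^2}{\epsilon}.\tag{2}$$

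**Remark 1.** For fixed $\delta$, the two noise terms are those of Kim et al. (2024), with $L$ replacing the largest component smoothness constant. The first term has a factor $p$ that theirs does not.

**Theorem 2.** *Suppose $c_p\sqrt\lambda\ge1+\delta$ for some $\delta\in(0,1]$, and let $\bar\gamma=(\delta/128)^2/\mu$. There are problems with $C^\infty$ components, exact component gradients and $\tau=0$ that satisfy Assumptions 1–3 and behave as follows, for every sequence of partitions.*

*(i) For any epoch stepsizes $\gamma_k\in(0,\bar\gamma]$ with $\sum_k\gamma_k=\infty$, there is a problem on $\mathbb R$ with $F(x)=\mu x^2/2$ such that, from $x_0=1$,*

$$x_{Kp}\ge\exp\Bigl(\frac{\delta\mu p}{4}\sum_{k<K}\gamma_k\Bigr)\longrightarrow\infty.$$

*(ii) If $L\ge3/\bar\gamma$, then for every $\gamma_{\min}>0$ there is a single finite-dimensional problem and starting point on which every fixed stepsize $\gamma\ge\gamma_{\min}$ diverges.*

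**Remark 2.** In (ii), stepsizes below $\gamma_{\min}$ need $\Omega(1/(\gamma_{\min}L))$ iterations to reduce the error by a constant factor. Since $\gamma_{\min}$ is arbitrary, no guarantee of the form (2) holds above the threshold, even if the stepsize is tuned to the problem.

**Remark 3.** For $b=n/2$, Theorem 2 applies with $\lambda=5$. Thus RR can diverge although the minibatch estimator has ER constant only $5\mu/(n-1)$.

### 3.3 The Effect of Monte Carlo Noise

The problems in Theorem 2 store the used indices in the low-order digits of the iterate. Noise can destroy those digits.

For a random vector $Y\in\mathbb R^d$ with differential entropy $h(Y)$, define its entropy power as $\mathcal N(Y)=\frac d{2\pi e}e^{2h(Y)/d}$, and as zero if $Y$ has no density. It equals $\operatorname{tr}\mathbb V[Y]$ for isotropic Gaussians.

**Assumption 4 (nondegenerate noise).** Let $G(x)=\widehat L\Delta(x)+\sigma^2+\tau^2$. For some $\nu\in(0,1]$, the $m$-sample estimator satisfies $\mathcal N(g_B(x))\ge\nu G(x)/m$ for every fixed $x$ and $B$.

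By the entropy power inequality, this holds for averages of $m$ independent samples if it holds for one sample.

**Theorem 3.** *Let Assumptions 1–4 hold with $\lambda\ge1$. If*

$$d\log\frac{nm}{\nu}\le c\,\frac n{\lambda\ell}\qquad\text{and}\qquad\gamma\le\frac c{p\widehat L\sqrt\lambda\,\log p},$$

*then (1) holds with $\delta=1/2$.*

The condition on $m$ cannot be improved beyond its constant.

**Theorem 4.** *Let $C\le\lambda\le n$, $m\ge n^C$, and $d\log m\ge Cn/(\lambda\ell)$. For every $\gamma$ with $4e^{-\sqrt m}\le\gamma\mu\le1/m$, there is a problem on $\mathbb R^d$ with $F(x)=\mu\|x\|^2/2$ such that:*

*(i) for every number of samples, Assumptions 1–4 hold with $L=\mathcal L_{\rm mc}=\mu$, $\sigma=\tau=0$ and $\nu=1/(2\lambda)$;*

*(ii) with $m$ or more samples, doubly SGD-RR started at the first basis vector satisfies $\mathbb E\|x_T-x_*\|^2\ge e^{\gamma\mu T}$ after every epoch.*

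**Corollary 1.** *Let $C\le\lambda\le n$ and $d\log n\le cn/(\lambda\ell)$. There is one problem and one stepsize for which doubly SGD-RR, in mean square,*

$$\text{converges linearly if }\ \log m\le\frac{cn}{d\lambda\ell},\qquad\text{and diverges if }\ \log m\ge\frac{Cn}{d\lambda\ell}.$$

For constant $\lambda$ and $d\asymp n/\log n$, the transition occurs at polynomially many samples.

**Proof sketch.** A noisy iterate holds about $d\log m$ bits. When a fraction $2^{-s}$ of the data remains, identifying one unused index costs about $s$ bits. Identifying $k_s$ of them contributes about $\sqrt{k_s/n}$ to the leakage. The information for all scales $s$ must be present at the middle of the epoch, so $\sum_s sk_s\lesssim d\log m$. The best allocation is $k_s\propto s^{-2}$, and the resulting harmonic sum over scales produces $\ell$.

## 4 Numerical Illustration

The table evaluates the critical value $c_p^{-2}$ of $\lambda$.

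| Minibatches per epoch | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Critical $\mathcal L/\mu$ | 4 | 2 | 1.46 | 1.21 | 0.82 | $4/\pi^2\approx0.41$ |

The value depends on $n$ and $b$ only through their ratio.

## 5 Discussions

### 5.1 Related Works

The closest work is Kim et al. (2024), which builds on the ER condition of Gower et al. (2021). Their reshuffling analysis extends Mishchenko et al. (2020). For smooth convex components, Liu (2026) shows that the worst-case rate of single-sample RR is at least as good as that of SGD. For smooth nonconvex components, Ahn et al. (2020) and Li (2026) obtain fast rates at stepsizes controlled by component smoothness. Theorem 2 is consistent with these results because ER does not bound component smoothness.

The lower bounds of Safran and Shamir (2020), Rajput et al. (2020) and Cha et al. (2023) concern the rate of RR on classes where it converges. To our knowledge, neither the threshold in $\lambda$ nor the transition in $m$ was known.

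Several ingredients have precedents:

- Storing past samples in the iterate is used by Abbe et al. (2021), who also show that gradient precision governs what SGD can store, and by Koren et al. (2022).
- Bounding bias by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). Pensia et al. (2018) apply it to noisy iterative algorithms.
- Finding an unused item from running sums over sets of geometrically growing sizes comes from the card-guessing strategy of Menuhin and Naor (2022), who also prove a memory lower bound for that game. Lemmas 5 and 6 are analogues for a payoff constrained in mean square.

### 5.2 Conclusions

The reshuffling guarantee for doubly stochastic gradients extends to the ER setting up to $\lambda=c_p^{-2}$ and, without further assumptions, no further. Beyond that point, Monte Carlo noise can substitute for regularity of the components.

The boundary case $\lambda=c_p^{-2}$ remains open, and we do not claim that the first term of (2) is optimal. Theorem 4 covers only $m\ge n^C$ and the stated stepsizes. Our examples have nonconvex, rapidly oscillating components, so they show what the variance conditions can certify rather than what typical models do.

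## Appendix A: Proofs

Translate so that $x_*=0$. Write $\Gamma=\gamma p$, $q_j=1-j/p$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Comparison with an integral gives

$$\frac1p\sum_{j:\,q_j\le q}q_j^{-a}\le\frac{q^{1-a}}{1-a}\qquad(0<a<1,\ 0<q\le1).\tag{3}$$

The standard entropy facts used below are in Cover and Thomas (2006).

### A.1 Auxiliary Lemmas (Lemmas 2 and 3)

**Lemma 2.** *Under Assumptions 1–3, fix the start $x_0$ of an epoch. Let $\Delta_0=\Delta(x_0)$, $W=\max_{j\le p}\|x_j-x_0\|_{L^2}$ and $D=\sqrt{\Delta_0}+\sqrt{L/2}\,W$. Then $\mathbb E\Delta(x_j)\le D^2$. If $\Gamma\widehat L\le1/6$, then also*

$$W^2\le C\Bigl(\Gamma^2\widehat L\Delta_0+\Gamma\gamma\sigma^2+\frac{\gamma^2n\tau^2}{b^2}\Bigr),\qquad\mathbb E\|x_p-x_0\|^2\le C\bigl(\Gamma^2\widehat LD^2+\Gamma\gamma\sigma^2\bigr).$$

*Proof.* Second moments of the estimators grow at most quadratically, so $W<\infty$. Since $\|\nabla F\|^2\le2L\Delta$, the function $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz. This gives the first claim.

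Let $\zeta_j=g_{B_j}(x_j)-\nabla f_{B_j}(x_j)$ and $v_j=\nabla F(x_j)+\xi_{B_j}(x_j)+\zeta_j$. Then

$$x_j-x_0=-\gamma\sum_{l<j}v_l-\gamma\sum_{l<j}\nabla f_{B_l}(0).\tag{4}$$

By the variance formula for sampling without replacement, the last sum has second moment at most $\frac{jb(n-jb)}{b^2(n-1)}\tau^2\le\frac{n\tau^2}{2b^2}$. It vanishes when $j=p$.

We have $\|\nabla F(x_j)\|_{L^2}\le\sqrt{2L}\,D$. Given the past, $B_j$ is a uniform subset of $R_j$, so Jensen's inequality gives $\|\xi_{B_j}(x_j)\|_{L^2}\le\sqrt{2\mathcal L/q_j}\,D$. The $\zeta_j$ are martingale differences with $\mathbb E\|\zeta_j\|^2\le4\mathcal L_{\rm mc}D^2+2\sigma^2$. Using (3),

$$\Bigl\|\sum_{l<j}v_l\Bigr\|_{L^2}\le4p\sqrt{\widehat L}\,D+\sqrt{2p}\,\sigma.$$

Taking $j=p$ proves the last claim. Maximizing over $j$ in (4) proves the bound on $W$, because the coefficient of $W$ on the right is $4\Gamma\sqrt{\widehat LL/2}<1/2$. ∎

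The next lemma corrects errors in both constructions without changing $F$. Define

$$\alpha_1=-\frac{n-1}{p-1},\qquad\alpha_i=\frac1{p-1}\quad(i\ge2),$$

so that $\sum_i\alpha_i=0$.

**Lemma 3.** *Let $B_0,B_1,\dots$ be the minibatches of consecutive epochs. If $w_0=0$ and $\|w_{l+1}\|\le(1+\alpha_{B_l})\|w_l\|+\epsilon_l$ with $\epsilon_l\ge0$ for $l<t$, then $\|w_t\|\le2e^2p\max_{t-2p\le l<t}\epsilon_l$.*

*Proof.* The factor $1+\alpha_B$ is zero if $1\in B$ and is $p/(p-1)$ otherwise. At most $2p-2$ consecutive minibatches omit index 1, and $(p/(p-1))^{2p-2}\le e^2$. Unroll the recursion back to the last zero factor, or to time zero. ∎

### A.2 General Convergence Bound (Lemma 1)

Fix $x_0$, and put $r=\|x_0\|$ and $\Phi=\Delta_0+\mu r^2/2$. Bound $\langle x_j,\nabla F(x_j)\rangle$ by strong convexity and $\langle x_0-x_j,\nabla F(x_j)\rangle$ by smoothness. Adding the two bounds gives

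$$\langle x_0,\nabla F(x_j)\rangle\ge\Delta_0+\frac\mu2\|x_j\|^2-\frac L2\|x_j-x_0\|^2.$$

The expectation of the right side is at least $\Phi-\mu rW-LW^2/2$.

Since $\sum_i\xi_i=0$,

$$\mathbb E[\xi_{B_j}(x_j)\mid x_j]=\frac1n\sum_i(\rho_j(i)-1)\,\xi_i(x_j).$$

By Cauchy–Schwarz, $\|\mathbb E\xi_{B_j}(x_j)\|\le\chi_j\sqrt{2\mathcal L}\,D$. The leakage hypothesis and the inequality $\sqrt{2\mu}\,r\sqrt{\Delta_0}\le\Phi$ then give

$$\frac1p\sum_j\bigl|\mathbb E\langle x_0,\xi_{B_j}(x_j)\rangle\bigr|\le(1-\delta)\sqrt{2\mu}\,rD\le(1-\delta)\Phi+\sqrt{\mu L}\,rW.$$

By (4) and Young's inequality,

$$\mathbb E\langle x_0,x_p-x_0\rangle\le-\Gamma\Bigl(\delta\Phi-2\sqrt{\mu L}\,rW-\frac L2W^2\Bigr)\le-\Gamma\Bigl(\frac\delta2\Phi-\frac{5L}\delta W^2\Bigr).$$

Expand $\|x_p\|^2$ and apply Lemma 2. The positive terms containing $\Delta_0$ total at most $C\Gamma(\Gamma\widehat L+\Gamma^2\widehat L^2/\delta)\Delta_0$. This is at most $\Gamma\delta\Delta_0$ when $\Gamma\widehat L\le c\delta$. Therefore

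$$\mathbb E\|x_p\|^2\le\Bigl(1-\frac{\Gamma\delta\mu}2\Bigr)r^2+C\Gamma\Bigl(\gamma\sigma^2+\frac{\gamma^2Ln\tau^2}{\delta b^2}\Bigr).$$

Iterating over epochs proves (1). ∎

### A.3 Convergence below the Threshold (Theorem 1)

We have $\rho_j(i)=\mathbb E[\mathbf 1\{i\in R_j\}/q_j\mid x_j]$. Jensen's inequality gives

$$\chi_j^2\le\frac1{q_j}-1=\frac j{p-j}.\tag{5}$$

Thus $\Lambda\le c_p$, and Lemma 1 applies. For (2), take the largest admissible $\gamma$ that makes each noise term in (1) at most $\epsilon/4$. ∎

### A.4 Divergence above the Threshold (Theorem 2)

Rescale so that $\mu=1$. We construct $f_i'(x)=x+\xi_i(x)$ with $\sum_i\xi_i=0$ and $\frac1n\sum_i\xi_i(x)^2\le\lambda x^2$.

**A growing reference path.** Let $\beta_j=\sqrt{j/(p-j)}$, and choose $s$ with $1+\delta/2<sc_p<1+\delta$. Then $s^2<\lambda$ and $s\le4$. For $t=kp+j$ with $0\le j<p$, define

$$P_0=1,\qquad P_{t+1}=\bigl(1+\gamma_k(s\beta_j-1)\bigr)P_t.$$

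We have $|s\beta_j-1|\le4q_j^{-1/2}$, and $\log(1+u)\ge u-|u|^{3/2}$ for $u\ge-1/2$. Together with (3), these give

$$\log\frac{P_{(k+1)p}}{P_{kp}}\ge p\gamma_k\Bigl(\frac\delta2-32\sqrt{\gamma_k}\Bigr)\ge\frac{\delta p\gamma_k}4.\tag{6}$$

Every factor $P_{t+1}/P_t$ is at least $1/2$, so $P_t\to\infty$.

For $t>t'$, the ratio $P_t/P_{t'}$ is a polynomial in $s$ whose value at zero is less than 1. By avoiding countably many values of $s$, we make all the $P_t$ distinct. Choose pairwise disjoint neighborhoods $U_t\subset(P_t/2,2P_t)$ of these points.

**Recording the used indices.** Let $z_i=2^i-\frac1n\sum_l2^l$ and $z(S)=\sum_{i\in S}z_i$. Distinct sets of equal size have distinct sums, and $z([n])=0$. For $t=kp+j$ and $|S|=jb$, put

$$x_{t,S}=P_t\bigl(1+\varepsilon_kz(S)\bigr).$$

For small $\varepsilon_k>0$, these are distinct points of $U_t$.

Let $a_i(S)=\beta_j$ for $i\notin S$ and $a_i(S)=-1/\beta_j$ for $i\in S$. This vector has mean zero and mean square at most 1. Near $x_{t,S}$, define

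$$\xi_i(x)=-\kappa_{t,S}(x)\left[s\,a_i(S)\,x_{t,S}+\frac{b\varepsilon_k}{\gamma_k}P_{t+1}z_i+\frac{1-\gamma_k}{\gamma_k}\,\alpha_i\,(x-x_{t,S})\right].$$

Here the $\kappa_{t,S}$ are smooth $[0,1]$-valued cutoffs with disjoint supports in $U_t$, equal to 1 near $x_{t,S}$. Set $\xi_i=0$ elsewhere.

The brackets sum to zero over $i$. Since $s^2<\lambda$, the ER inequality holds if we first take $\varepsilon_k$ small and then take the supports narrow. The supports are locally finite and avoid a neighborhood of zero. Hence $f_i\in C^\infty$ and $\tau=0$.

Suppose $B\cap S=\varnothing$ and $\kappa_{t,S}=1$ at $x=x_{t,S}+w$. Substitution gives

$$x-\gamma_kf_B'(x)=x_{t+1,S\cup B}+(1-\gamma_k)(1+\alpha_B)\,w,\tag{7}$$

where $[n]$ is identified with $\varnothing$ at the end of an epoch. Starting from $x_0=1$, we have $w=0$ at all times. Thus $x_{Kp}=P_{Kp}$, and (6) proves (i).

**All fixed stepsizes at once.** Take a constant $\gamma\le\bar\gamma$. Then $P_{t+p}=P_pP_t$, so the ratios $P_t/P_{t'}$ with $t\ne t'$ are bounded away from 1. We may therefore use one $\varepsilon$ for all epochs, with cutoffs equal to 1 on intervals of radius $\varrho P_t$ for a fixed $\varrho>0$.

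Run this problem with another stepsize $\gamma'$. Equation (7) acquires an error of size at most $C'|\gamma'-\gamma|P_t$, where $C'$ depends on the problem but not on $t$. The ratios of the $P_t$ over $2p$ steps are bounded. Lemma 3 and induction therefore give $|w_t|\le\varrho P_t$ for all $t$ when $|\gamma'-\gamma|$ is small. So the problem diverges for an open interval of stepsizes around $\gamma$.

We may assume $\gamma_{\min}\le\bar\gamma$. Cover $[\gamma_{\min},\bar\gamma]$ with finitely many such intervals, and place the corresponding problems on separate coordinates. This preserves the ER inequality. Add one coordinate $y$ on which every component equals $Ly^2/2$. That coordinate diverges for $\gamma\ge\bar\gamma$, which proves (ii).

For Remark 2, let $y$ carry half of $r_0^2$ and note that $y_T=(1-\gamma L)^Ty_0$. ∎

### A.5 Stabilization by Noise (Theorem 3)

Fix the start $x_0$ of an epoch. If $G(x_0)=0$, the iterates stay at $x_*$ and $\Lambda=0$. Assume from now on that $G(x_0)>0$.

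**Lemma 4.** *Under Assumptions 1–4, if $\Gamma\widehat L\le c$, then for every $j$ the mutual information satisfies*

$$I(\mathcal P;x_j)\le Cd\log(nm/\nu)+C(\Gamma\widehat L)^2\,n\log p.$$

*Proof.* Let $j\ge1$. Lemma 2 gives $W^2\le C\Gamma^2G(x_0)$. Let $E$ be the event $G(x_{j-1})\ge G(x_0)/4$. Since $\sqrt G$ is $\widehat L$-Lipschitz, Markov's inequality gives $\mathbb P(E^c)\le C(\Gamma\widehat L)^2\le1/2$. The partition takes at most $p^n$ values, so

$$I(\mathcal P;x_j)\le\log2+\mathbb P(E^c)\,n\log p+I(\mathcal P;x_j\mid E).$$

Gaussians maximize entropy for a given second moment, so

$$h(x_j\mid E)\le\frac d2\log\frac{2\pi e\cdot2W^2}d.$$

Conditioning reduces entropy, so Assumption 4 gives

$$h(x_j\mid\mathcal P,E)\ge h(x_j\mid\mathcal P,x_{j-1},E)\ge\frac d2\log\frac{2\pi e\,\gamma^2\nu G(x_0)}{4md}.$$

Subtracting yields $I(\mathcal P;x_j\mid E)\le\frac d2\log(Cp^2m/\nu)$. ∎

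**Lemma 5.** *Suppose $I(\mathcal P;x_j)\le\iota n$ for all $j$, where $\iota n\ge\log(n+1)$. Then, for every $\bar q\in(0,1]$,*

$$\Lambda\le2\sqrt{\bar q}+C\sqrt{\iota\,\log\log\bigl(16+\min\{p,1/\bar q\}\bigr)}.$$

*Proof.* Let $\phi(u)=u\log u-u+1$. Recall that $q_j\rho_j(i)=\mathbb P(i\in R_j\mid x_j)$, so $\rho_j(i)\le1/q_j$.

*A bound for each step.* Let $j\ge1$, let $q=q_j$, and let $h_2$ be the binary entropy. The entropy of $R_j$ is $\log\binom n{qn}\ge nh_2(q)-\log(n+1)$. By subadditivity, its entropy given $x_j$ is at most $\mathbb E\sum_ih_2(q\rho_j(i))$. Since $\rho_j$ averages to 1, the binary relative entropies satisfy

$$\mathbb E\sum_i\operatorname{kl}\bigl(q\rho_j(i)\,\|\,q\bigr)=nh_2(q)-\mathbb E\sum_ih_2(q\rho_j(i))\le2\iota n.$$

Because $\operatorname{kl}(qu\,\|\,q)\ge q\phi(u)$, we obtain

$$\mathbb E\,\frac1n\sum_i\phi(\rho_j(i))\le\frac{2\iota}{q_j}.\tag{8}$$

This is trivial for $j=0$.

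*A joint bound for the late steps.* Order each minibatch uniformly at random, obtaining a uniform permutation $i_1,\dots,i_n$. Let $j_0=\lceil p/2\rceil$. For $t>j_0b$, define

$$\tilde\rho_t(i)=n\,\mathbb P(i_t=i\mid x_{j_0},i_{j_0b+1},\dots,i_{t-1}).$$

Without conditioning on $x_{j_0}$, the index $i_t$ is uniform on the $N_t\ge n/2$ indices not listed in this condition. The chain rule gives

$$\sum_{t>j_0b}\mathbb E\,\frac1{N_t}\sum_{i\text{ unlisted}}\phi\Bigl(\frac{N_t}n\tilde\rho_t(i)\Bigr)=I(x_{j_0};i_{j_0b+1},\dots,i_n)\le\iota n.$$

The function $\psi(u)=\phi(\max\{u/2,1\})$ is convex, vanishes on $[0,2]$, and is at most $\phi(N_tu/n)$.

Suppose position $t$ lies in minibatch $j\ge j_0$. Then $x_j$ is a function of $x_{j_0}$, the listed indices and independent Monte Carlo samples. Hence $\rho_j(i)=\mathbb E[\tilde\rho_t(i)\mid x_j]$.

Put $\bar\psi_j=\mathbb E\frac1n\sum_i\psi(\rho_j(i))$, which is zero for $j<j_0$. Applying Jensen's inequality at each of the $b$ positions of each later minibatch gives

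$$\frac1p\sum_j\bar\psi_j\le\iota.\tag{9}$$

*Combining the bounds.* On $[0,30]$, we have $(u-1)^2\le60\phi(u)$. For $30<u\le1/q$, we have $\psi(u)\ge\frac u4\log u$, and so $u^2\le4\psi(u)/(q\log(1/q))$. With (8), this gives

$$\chi_j^2\le\frac{120\iota}{q_j}+\mathbf 1\{q_j<1/30\}\,\frac{4\bar\psi_j}{q_j\log(1/q_j)}.$$

Use (5) when $q_j\le\bar q$, and this bound otherwise. By (3), (9) and Cauchy–Schwarz,

$$\Lambda\le2\sqrt{\bar q}+C\sqrt\iota+2\sqrt\iota\left(\frac1p\sum_{\bar q<q_j<1/30}\frac1{q_j\log(1/q_j)}\right)^{1/2}.$$

The steps with $2^{-s-1}<q_j\le2^{-s}$ contribute at most $3/s$ inside the parentheses. Only $4\le s\le\log_2\min\{p,1/\bar q\}$ can occur. Summing over $s$ finishes the proof. ∎

**Proof of Theorem 3.** Since $\ell\le C\log p$, Lemma 4 and the hypotheses let us take $\iota=c'/(\lambda\ell)$, where $c'$ can be made as small as needed by decreasing $c$. Lemma 5 with $\bar q=1/(64\lambda)$ gives $\Lambda\sqrt\lambda\le1/4+C\sqrt{c'}\le1/2$. Apply Lemma 1. ∎

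### A.6 Divergence with Many Samples (Theorem 4 and Corollary 1)

We first design a small additive memory that predicts the next minibatch. We then realize it with gradients.

**Lemma 6.** *For every $A\ge1$ there is $C_A$ with the following property. Suppose $C_A\le\lambda\le n$, $M\ge n^{C_A}$ and $d\log M\ge C_An/(\lambda\ell)$. Then there are labels $z_i\in\mathbb Z^d$ with $\|z_i\|\le M$, and vectors $a(j,Z)\in\mathbb R^n$ with mean zero and mean square at most $\lambda/A$, such that*

$$\frac1p\sum_{j=0}^{p-1}\mathbb E\,a_{B_j}(j,Z_j)\ge4,\qquad\text{where } Z_j=\sum_{i\notin R_j}z_i.$$

*Proof.* Define

$$J=\Bigl\lfloor\sqrt{\log_2\min\{p,\lambda\}}\Bigr\rfloor,\qquad H=\sum_{s=1}^J\frac1s,\qquad k=\frac{128^2An}{\lambda H^2},\qquad k_s=\Bigl\lceil\frac k{s^2}\Bigr\rceil.$$

Then $J\ge1$, $2^J\le p$ and $H\ge c\ell$. For each $s\le J$, reserve $k_s$ blocks of $n_s=2^{s-1}$ indices. All the blocks can be disjoint, because $(k+1)2^J\le n$ for large $C_A$.

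*Labels.* Give the elements of a scale-$s$ block the values $n_s+1,\dots,2n_s$. Their total is less than $4^s$. The sum of the unused values lies in $(n_s,2n_s]$ exactly when one element is unused, and it then identifies that element.

Allocate a separate field of $2s$ binary digits to each block. The total number of digits is at most

$$2kH+J(J+1)\le\frac{CAn}{\lambda\ell}+2\log_2n.$$

Each coordinate offers $Q=\lfloor\log_2M\rfloor$ digits. For large $C_A$, each field has at most $Q/2$ digits and the total is at most $dQ/2$. Filling the coordinates one at a time therefore accommodates all the fields.

Let $z_i$ be the value of $i$ placed in its block's field, and zero if $i$ is in no block. There are no carries between fields. Hence $Z_j$ determines the unused sum of every block.

*Predictions.* Suppose $2^{-s-1}<q_j\le2^{-s}$ with $1\le s\le J$. Let $U$ be the set of indices that are the only unused element of a scale-$s$ block. Set

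$$a_i=\sqrt{\frac{\lambda n}{Ak_s}}\Bigl(\mathbf 1\{i\in U\}-\frac{|U|}n\Bigr).$$

At all other steps set $a=0$. The mean is zero, and $|U|\le k_s$ gives the mean-square bound.

Given that one element of a block is unused, a union bound shows that all the others are used with probability at least $1-n_sq_j\ge1/2$. Thus $\mathbb E|U|\ge k_sn_sq_j/2$, and

$$\mathbb E\,a_{B_j}=\sqrt{\frac{\lambda n}{Ak_s}}\;\frac{\mathbb E|U|}n\Bigl(\frac1{q_j}-1\Bigr)\ge\frac{n_s}4\sqrt{\frac{\lambda k_s}{An}}.$$

At least $p2^{-s}/4$ steps belong to scale $s$. The average over the epoch is therefore at least

$$\frac1{32}\sum_{s\le J}\sqrt{\frac{\lambda k_s}{An}}\ge\frac H{32}\sqrt{\frac{\lambda k}{An}}=4.\qquad∎$$

**Proof of Theorem 4.** Rescale so that $\mu=1$. Apply Lemma 6 with $M=m^{1/8}$ and an absolute constant $A$ fixed below. Set

$$N=2n-\frac1p,\qquad\omega=\frac\gamma N,\qquad\varepsilon=\frac1{8pnM},\qquad\bar z=\frac1n\sum_iz_i.$$

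Round each $a_i(j,Z)$ up or down to $\hat a_i\in(b/N)\mathbb Z$, keeping the sum zero. This changes each entry by at most $1/2$.

*Code points.* Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. For $u>0$, define the phase

$$\theta(x)=(\theta_1,\theta')=\omega^{-1}(\log u,\ y/u)\in(\mathbb R/\mathbb Z)\times\mathbb R^{d-1}.$$

To each attainable pair $(j,Z)$, assign the code point

$$\vartheta(j,Z)=\frac jp\,e_1+\varepsilon(Z-jb\bar z).$$

The second term has norm at most $1/(4p)$. Distinct pairs with $0\le j<p$ therefore give points at least $\varepsilon$ apart. At the end of an epoch, the code point returns to $\vartheta(0,0)$.

*Components.* Fix a smooth radial cutoff $\kappa$ with values in $[0,1]$ and $\|\nabla\kappa\|\le5$. Take it equal to 1 on the ball of radius $1/4$ and supported inside the ball of radius $1/2$. Near each code point, put

$$\Psi_i(\vartheta(j,Z)+w)=\kappa\Bigl(\frac w\varepsilon\Bigr)\left[\Bigl\langle\hat a_i(j,Z)\,e_1+\frac{b\varepsilon}N(z_i-\bar z),\,w\Bigr\rangle+\frac{\alpha_i}{2N}\|w\|^2\right].$$

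Set $\Psi_i=0$ elsewhere. Define

$$f_i(x)=\tfrac12\|x\|^2-\omega u^2\,\Psi_i(\theta(x)),$$

omitting the second term when $u\le0$. Since $\sum_i\Psi_i=0$, we have $F=\|x\|^2/2$. Differentiation gives

$$\xi_i(x)=-u\Bigl[\nabla\Psi_i+\omega\bigl(2\Psi_i-\langle\theta',\nabla_{\theta'}\Psi_i\rangle\bigr)e_1\Bigr].$$

On the support of $\Psi_i$, we have $\|\theta'\|\le1$. Thus $\|\xi_i(x)\|\le C_0(|a_i|+1)\|x\|$, where $a$ belongs to the nearest code point and $C_0$ does not depend on $A$. In particular, $f_i$ is $C^1$ with $\nabla f_i(0)=0$. Taking $A=4C_0^2$ and $\lambda\ge A$ verifies Assumption 2.

*Monte Carlo noise.* Let $f_i(x;\eta)=f_i(x)+\frac12x^\top\eta x$, where $\eta$ is a Gaussian orthogonal ensemble matrix normalized so that

$$\eta x\sim\mathrm{Normal}\Bigl(0,\ \frac{\|x\|^2I+xx^\top}{d+1}\Bigr).$$

Use $g_i(x)=\nabla f_i(x)+\bar\eta x$, where $\bar\eta$ averages $m'$ samples shared across the minibatch. This noise has total variance $2\Delta(x)/m'$ and entropy power at least $\Delta(x)/m'$. Since $\widehat L=\lambda+2\le2\lambda$, part (i) follows.

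Now let $m'\ge m$. Call a step *quiet* if $\|\bar\eta x\|\le m^{-1/5}\|x\|$. By Gaussian concentration, given the partitions and the past, a step fails to be quiet with probability at most $\exp(-(m^{3/10}-1)^2/2)\le e^{-\sqrt m}$.

*One quiet step.* Suppose $\theta(x)=\vartheta(j,Z_j)+w$ with $\|w\|\le\varepsilon/4$, and let $B=B_j$. Since $|a_i|\le\sqrt{n\lambda}\le n$ and $\gamma\le1/m$, a quiet step has the form

$$x^+=(1-\gamma)x+\gamma uV,\qquad V=\nabla\Psi_B(\theta)+O(m^{-1/5}),\qquad\|V\|\le Cn.$$

Writing $V=(V_1,V')$, we have

$$\frac{u^+}u=1+\gamma(V_1-1),\qquad(\theta')^+=\frac{(1-\gamma)\theta'+NV'}{1+\gamma(V_1-1)}.$$

Expanding the logarithm and the quotient gives

$$\theta^+=\theta-Ne_1+N\nabla\Psi_B(\theta)+O(n^3m^{-1/5}).$$

By construction,

$$N\nabla\Psi_B(\theta)=N\hat a_B\,e_1+\varepsilon\sum_{i\in B}(z_i-\bar z)+\alpha_Bw.$$

Here $N\hat a_B$ is an integer, and $-N\equiv1/p\pmod 1$. Consequently,

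$$\theta^+=\vartheta(j+1,Z_{j+1})+(1+\alpha_B)w+O(n^3m^{-1/5}).$$

The starting point $e_1$ has $w=0$. While all steps are quiet, Lemma 3 and induction give $\|w\|\le Cn^4m^{-1/5}$. This is at most $\varepsilon/4$ because $m$ exceeds a large power of $n$, so the induction continues.

*Growth.* On these steps $V_1\ge a_B-1$, and therefore

$$\log(u^+/u)\ge\gamma(a_B-2)-C\gamma^2n^2\ge\gamma(a_B-3).$$

The right side depends only on the partitions. Given the partitions, all $T$ steps are quiet with probability at least $(1-e^{-\sqrt m})^T\ge(1-\gamma/4)^T\ge e^{-\gamma T/2}$. Jensen's inequality and Lemma 6 give

$$\mathbb E\|x_T\|\ge e^{-\gamma T/2}\;\mathbb E\exp\Bigl(\gamma\sum_{t<T}(a_{B_t}-3)\Bigr)\ge e^{\gamma T/2}.$$

Since $\mathbb E\|x_T\|^2\ge(\mathbb E\|x_T\|)^2$, part (ii) follows. ∎

**Proof of Corollary 1.** Put $X=n/(d\lambda\ell)$, so that $\log n\le cX$. Apply Theorem 4 with $m_0=\lceil e^{CX}\rceil$ and $\gamma=1/(\mu m_0)$. The resulting problem diverges for all $m\ge m_0$.

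If $\log m\le cX$, then $\log(nm/\nu)\le\log(2n^2m)\le4cX$. The stepsize condition of Theorem 3 holds because $m_0$ exceeds a large power of $n$. For small $c$, Theorem 3 therefore applies with $\sigma=\tau=0$ and gives linear convergence. ∎
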